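# An Elementary Derivation of the Robust Minimax MSE Estimator

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study linear estimation of $\mathbf x$ from $\mathbf y=(\mathbf H+\delta\mathbf H)\mathbf x+\mathbf w$, where $\mathbf x$ lies in an ellipsoid centered at the origin, $\delta\mathbf H$ is bounded in spectral norm, and $\mathbf w$ has zero mean and known positive definite covariance. Eldar, Ben-Tal, and Nemirovski showed that the linear estimator with the least worst-case mean-squared error (MSE) solves a semidefinite program (SDP). We give a short proof of this theorem that quotes no lemma. The uncertain matrix is replaced by a vector, and the multiplier in the SDP is defined by a formula and verified by one plane rotation.**

**We also derive their two explicit solutions for jointly diagonalizable matrices, one for a known and one for an uncertain model, by testing the estimator on basis vectors. The second solution needs a correction: its coefficients must be replaced by their positive parts, as a two-dimensional example shows.**

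***Index Terms*—Linear estimation, minimax MSE, model uncertainty, semidefinite programming.**

## I. Introduction

The MSE of a linear estimator of a deterministic vector generally depends on that vector, so it cannot be minimized directly. When the vector is confined to an ellipsoid, one can minimize the largest MSE over the ellipsoid instead. Pinsker [1] solved this problem for diagonal models. Eldar, Ben-Tal, and Nemirovski [2] treated a general model matrix and allowed it to be perturbed. Their main result, Theorem 2 of [2], is that the problem with a norm-bounded perturbation is equivalent to an SDP. Their Theorem 1 covers a known model matrix, and their Theorem 3 reduces a jointly diagonalizable uncertain model to a problem in two scalars.

The proof of the main result in [2] has three layers. The bias bound is first rewritten as an infinite family of linear matrix inequalities (LMIs). That family is collapsed by a version of Petersen's lemma [3]. The lemma is in turn deduced from the S-lemma, which is quoted. The later treatment of robust linear recovery in [4] also relies on this elimination lemma. Proofs of Petersen's lemma can be found in [5], [6], and proofs of the S-lemma in [7], [8]. The two explicit solutions in [2] require further tools: both average over $2^m$ sign matrices, and the first also uses Lagrange duality and the Karush–Kuhn–Tucker conditions.

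In this paper, we prove all three theorems without these tools. For the main theorem, we note that the bias depends on $\delta\mathbf H$ only through the vector $\delta\mathbf H\mathbf x$. The bias bound and the LMI of [2] then become two statements about the same pair of quadratic forms, and a plane rotation shows that they agree. For the explicit solutions, we evaluate the bias of an arbitrary estimator on basis vectors, which shows at once that a diagonal estimator does at least as well. The statements are those of [2], except that two misprints are repaired and Theorem 3 receives a necessary positive part.

The individual devices are classical, and our contribution is the shorter derivation obtained from them. Replacing a norm-bounded matrix by its output is standard in robust control [9] and is used for estimation in [10]. The rotation step proves the case of the S-lemma that is needed here. In it, the choice of the multiplier as an infimum and the comparison of two vectors of opposite sign go back to Krein and Šmul'jan [11] (see also [12]), and the rotation is the one in the rank-one decomposition of Sturm and Zhang [13]. We do not claim a new proof of the S-lemma. The weights in Section II are Pinsker's, and comparing an estimator with its diagonal is a familiar step in that theory [1], [14, Ch. 3].

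Section II fixes notation and treats a known model matrix. Section III proves the main theorem, using only the elementary facts (2)–(4) from Section II. Section IV treats jointly diagonalizable uncertain models, and Section V gives the example that justifies the correction.

## II. Minimax Estimation When $\mathbf H$ Is Known

Vectors and matrices are complex, and every argument applies unchanged over the reals. We write $(\cdot)^*$ for the conjugate transpose, $\|\cdot\|$ for the Euclidean or spectral norm, $\|\mathbf x\|_{\mathbf T}^2=\mathbf x^*\mathbf T\mathbf x$, and $s_+=\max(s,0)$.

Throughout, $\mathbf H$ is an $n\times m$ matrix of rank $m$, the noise $\mathbf w$ has zero mean and covariance $\mathbf C_w\succ0$, and $\mathbf T\succ0$, $L>0$, and $\rho\ge0$ are given. We observe

$$\mathbf y=(\mathbf H+\delta\mathbf H)\mathbf x+\mathbf w,\qquad \|\mathbf x\|_{\mathbf T}\le L,\quad\|\delta\mathbf H\|\le\rho. \tag{1}$$

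The worst-case MSE of $\hat{\mathbf x}=\mathbf G\mathbf y$ is

$$R(\mathbf G)=\operatorname{Tr}(\mathbf G\mathbf C_w\mathbf G^*)+B(\mathbf G),\qquad B(\mathbf G)=\max_{\|\mathbf x\|_{\mathbf T}\le L,\ \|\delta\mathbf H\|\le\rho}\|\mathbf x-\mathbf G(\mathbf H+\delta\mathbf H)\mathbf x\|^2. \tag{2}$$

The variance term is a positive definite quadratic form in $\mathbf G$, and $B$ is convex and nonnegative. Hence $R$ has a unique minimizer, which defines the minimax estimator.

For Hermitian $\mathbf A$,

$$\begin{bmatrix}\mathbf A&\mathbf K^*\\ \mathbf K&\mathbf I\end{bmatrix}\succeq0\iff\mathbf A\succeq\mathbf K^*\mathbf K, \tag{3}$$

because the form of the block matrix at $(\mathbf r,\mathbf s)$ is $\mathbf r^*(\mathbf A-\mathbf K^*\mathbf K)\mathbf r+\|\mathbf s+\mathbf K\mathbf r\|^2$. In particular, with $\mathbf g=\operatorname{vec}(\mathbf G\mathbf C_w^{1/2})$, the inequality $\operatorname{Tr}(\mathbf G\mathbf C_w\mathbf G^*)+L^2\tau\le t$ is the LMI

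$$\begin{bmatrix}t-L^2\tau&\mathbf g^*\\ \mathbf g&\mathbf I\end{bmatrix}\succeq0. \tag{4}$$

For the rest of this section, let $\rho=0$. Then $B(\mathbf G)\le L^2\tau$ means that $\|(\mathbf I-\mathbf G\mathbf H)\mathbf x\|^2\le\tau\|\mathbf x\|_{\mathbf T}^2$ for all $\mathbf x$. By (3), this is

$$\begin{bmatrix}\tau\mathbf I&\mathbf T^{-1/2}(\mathbf I-\mathbf G\mathbf H)^*\\ (\mathbf I-\mathbf G\mathbf H)\mathbf T^{-1/2}&\mathbf I\end{bmatrix}\succeq0. \tag{5}$$

### A. Closed-Form Solution

Suppose that $\mathbf H^*\mathbf C_w^{-1}\mathbf H=\mathbf V\operatorname{diag}(\sigma_i)\mathbf V^*$ and $\mathbf T=\mathbf V\operatorname{diag}(\lambda_i)\mathbf V^*$, where $\mathbf V$ is unitary with columns $\mathbf v_i$ and $\lambda_1\ge\dots\ge\lambda_m>0$. Let $\mathbf G_{\rm LS}=(\mathbf H^*\mathbf C_w^{-1}\mathbf H)^{-1}\mathbf H^*\mathbf C_w^{-1}$, and for $\beta\ge0$ put

$$d_i(\beta)=(1-\beta\sqrt{\lambda_i})_+,\qquad \phi(\beta)=L^2\beta^2+\sum_{i=1}^m\frac{d_i(\beta)^2}{\sigma_i}.$$

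Take any $\mathbf G$, and define $\beta\ge0$ by $B(\mathbf G)=L^2\beta^2$. Testing the bias at $\mathbf x=L\mathbf v_i/\sqrt{\lambda_i}$ gives $\|\mathbf v_i-\mathbf G\mathbf H\mathbf v_i\|\le\beta\sqrt{\lambda_i}$, so $\|\mathbf G\mathbf H\mathbf v_i\|\ge d_i(\beta)$. The vectors $\mathbf C_w^{-1/2}\mathbf H\mathbf v_i/\sqrt{\sigma_i}$ are orthonormal. Applying $\mathbf G\mathbf C_w^{1/2}$ to them yields

$$\operatorname{Tr}(\mathbf G\mathbf C_w\mathbf G^*)\ge\sum_i\frac{\|\mathbf G\mathbf H\mathbf v_i\|^2}{\sigma_i}\ge\sum_i\frac{d_i(\beta)^2}{\sigma_i}.$$

Thus $R(\mathbf G)\ge\phi(\beta)$.

Conversely, $\mathbf G_\beta=\mathbf V\operatorname{diag}(d_i(\beta))\mathbf V^*\mathbf G_{\rm LS}$ has variance $\sum_i d_i(\beta)^2/\sigma_i$. It also has $B(\mathbf G_\beta)\le L^2\beta^2$, since $0\le1-d_i(\beta)\le\beta\sqrt{\lambda_i}$. Thus $R(\mathbf G_\beta)\le\phi(\beta)$, and $\mathbf G_\beta$ is optimal when $\beta$ minimizes the convex differentiable function $\phi$.

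To locate this minimizer, set

$$\alpha_k=\frac{\sum_{i>k}\sqrt{\lambda_i}/\sigma_i}{L^2+\sum_{i>k}\lambda_i/\sigma_i},\qquad0\le k\le m-1, \tag{6}$$

and let $k$ be the least index with $\alpha_k\sqrt{\lambda_{k+1}}<1$. Such an index exists because $m-1$ qualifies. If $k\ge1$, then $\alpha_{k-1}\ge\lambda_k^{-1/2}$. Since $\alpha_{k-1}$ is an average of $\alpha_k$ and $\lambda_k^{-1/2}$ with positive weights, also $\alpha_k\ge\lambda_k^{-1/2}$. Hence $d_i(\alpha_k)>0$ exactly for $i>k$, and (6) gives

$$\tfrac12\phi'(\alpha_k)=L^2\alpha_k-\sum_{i>k}\frac{\sqrt{\lambda_i}\,(1-\alpha_k\sqrt{\lambda_i})}{\sigma_i}=0.$$

We have proved the following.

***Theorem 1:*** In the model (1) with $\rho=0$, minimizing $R(\mathbf G)$ is equivalent to minimizing $t$ over $(t,\mathbf G,\tau)$ subject to (4) and (5). Moreover:

1. If $\mathbf H^*\mathbf C_w^{-1}\mathbf H$ and $\mathbf T$ are jointly diagonalized as above, the minimax estimator is
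$$\hat{\mathbf x}=\mathbf P_k(\mathbf I-\alpha_k\mathbf T^{1/2})\mathbf G_{\rm LS}\mathbf y,$$
where $k$ is the least index with $\alpha_k\sqrt{\lambda_{k+1}}<1$ and $\mathbf P_k$ is the orthogonal projection onto the span of $\mathbf v_{k+1},\dots,\mathbf v_m$.
2. If $\mathbf T=\mathbf I$, then $k=0$ and
$$\hat{\mathbf x}=\frac{L^2}{L^2+\gamma_0}\mathbf G_{\rm LS}\mathbf y,\qquad\gamma_0=\operatorname{Tr}\big((\mathbf H^*\mathbf C_w^{-1}\mathbf H)^{-1}\big).$$

## III. Minimax Estimation When $\mathbf H$ Is Uncertain

Now let $\rho\ge0$ be arbitrary, and fix $\mathbf G$ and a real $\tau$. On pairs $\mathbf p=(\mathbf x,\mathbf e)\in\mathbb C^m\times\mathbb C^n$, define the quadratic forms

$$q(\mathbf p)=\tau\|\mathbf x\|_{\mathbf T}^2-\|(\mathbf I-\mathbf G\mathbf H)\mathbf x-\rho\mathbf G\mathbf e\|^2,\qquad c(\mathbf p)=\|\mathbf x\|^2-\|\mathbf e\|^2.$$

*The bias bound.* The vectors $\delta\mathbf H\mathbf x$ with $\|\delta\mathbf H\|\le\rho$ are exactly the vectors $\rho\mathbf e$ with $\|\mathbf e\|\le\|\mathbf x\|$. Indeed, for $\mathbf x\ne\mathbf0$, each of the latter is produced by $\delta\mathbf H=\rho\mathbf e\mathbf x^*/\|\mathbf x\|^2$. By homogeneity, $B(\mathbf G)\le L^2\tau$ is therefore equivalent to

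$$q(\mathbf p)\ge0\quad\text{whenever }c(\mathbf p)\ge0. \tag{7}$$

*The LMI.* Consider

$$\begin{bmatrix}\tau\mathbf I-\lambda\mathbf T^{-1}&\mathbf T^{-1/2}(\mathbf I-\mathbf G\mathbf H)^*&\mathbf0\\ (\mathbf I-\mathbf G\mathbf H)\mathbf T^{-1/2}&\mathbf I&-\rho\mathbf G\\ \mathbf0&-\rho\mathbf G^*&\lambda\mathbf I\end{bmatrix}\succeq0. \tag{8}$$

The form of this matrix at $(\mathbf T^{1/2}\mathbf x,\mathbf s,\mathbf e)$ is

$$q(\mathbf p)-\lambda c(\mathbf p)+\|\mathbf s+(\mathbf I-\mathbf G\mathbf H)\mathbf x-\rho\mathbf G\mathbf e\|^2.$$

Since $\mathbf s$ is free, (8) is equivalent to

$$q(\mathbf p)\ge\lambda c(\mathbf p)\quad\text{for all }\mathbf p. \tag{9}$$

*The multiplier.* If (9) holds, then taking $\mathbf x=\mathbf0$ shows that $\lambda\ge0$, and (7) follows. Conversely, assume (7) and put

$$\lambda=\inf\{q(\mathbf p):c(\mathbf p)=1\}\in[0,\infty).$$

Take any $\mathbf p,\mathbf p'$ with $c(\mathbf p)=1$ and $c(\mathbf p')=-1$, and rotate them:

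$$\mathbf p_1=\mathbf p\cos\omega+\mathbf p'\sin\omega,\qquad\mathbf p_2=-\mathbf p\sin\omega+\mathbf p'\cos\omega.$$

For any quadratic form, the sum of its values at $\mathbf p_1$ and $\mathbf p_2$ is independent of $\omega$, because the cross terms cancel. As $\omega$ runs from $0$ to $\pi/2$, the value $c(\mathbf p_1)$ passes from $1$ to $-1$, so we may choose $\omega$ with $c(\mathbf p_1)=0$. Then $c(\mathbf p_2)=0$ as well, and (7) gives

$$q(\mathbf p)+q(\mathbf p')=q(\mathbf p_1)+q(\mathbf p_2)\ge0.$$

Taking the infimum over $\mathbf p$ yields $q(\mathbf p')\ge-\lambda$. Thus $q\ge\lambda c$ holds where $c=-1$. It holds where $c=1$ by the definition of $\lambda$, and where $c=0$ by (7). Scaling gives (9).

So $B(\mathbf G)\le L^2\tau$ if and only if (8) holds for some $\lambda$. Together with (2) and (4), this proves the main theorem.

***Theorem 2:*** In the model (1) with any $\rho\ge0$, and for every $\mathbf G$, the worst-case MSE $R(\mathbf G)$ is the least $t$ for which (4) and (8) hold with some real $\tau$ and $\lambda$. Consequently, the minimax problem and the SDP

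$$\min_{t,\mathbf G,\lambda,\tau}\ t\quad\text{subject to (4) and (8)}$$

have the same optimal value and the same optimal $\mathbf G$.

The factor $\lambda$ in the first block of (8) is missing from the statement of Theorem 2 in [2]. This is a misprint, and the factor is present in [2, Eq. (63)].

## IV. Uncertain Models with Jointly Diagonalizable Matrices

Assume now that

$$\mathbf C_w^{-1/2}\mathbf H=\mathbf U\Sigma\mathbf V^*,\qquad\mathbf C_w=\mathbf U\operatorname{diag}(\theta_j)\mathbf U^*,\qquad\mathbf T=\mathbf V\operatorname{diag}(\lambda_i)\mathbf V^*, \tag{10}$$

where $\mathbf U$ and $\mathbf V$ are unitary with columns $\mathbf u_j$ and $\mathbf v_i$, and $\Sigma$ is $n\times m$ and diagonal with entries $\sigma_i>0$. As in [2], the $\sigma_i$ now denote singular values. For real $\lambda,\tau$ and $1\le i\le m$, put $a_i=\tau\lambda_i-\lambda$, $b_i=\lambda\theta_i$, and

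$$f_i(\lambda,\tau)=\frac{\sigma_ib_i-\sqrt{a_ib_i\big(\sigma_i^2b_i-\rho^2(1-a_i)\big)}}{\rho^2a_i+\sigma_i^2b_i}.$$

When $\rho=0$, this is read in its cancelled form $(1-\sqrt{a_i})/\sigma_i$.

***Theorem 3:*** In the model (1), under (10), the minimax estimator is

$$\hat{\mathbf x}=\mathbf V\operatorname{diag}(z_i)\mathbf V^*(\mathbf H^*\mathbf C_w^{-1}\mathbf H)^{-1/2}\mathbf H^*\mathbf C_w^{-1}\mathbf y,\qquad z_i=f_i(\lambda,\tau)_+, \tag{11}$$

where $(\lambda,\tau)$ solves the convex problem of minimizing $\sum_i\big(f_i(\lambda,\tau)_+\big)^2+L^2\tau$ subject to

$$\lambda\ge0,\qquad a_i\ge0,\qquad\sigma_i^2b_i\ge\rho^2(1-a_i),\qquad1\le i\le m. \tag{12}$$

*Proof:* We first separate the coordinates and then solve for each $z_i$. By Section III, we must minimize $\operatorname{Tr}(\mathbf G\mathbf C_w\mathbf G^*)+L^2\tau$ subject to (9). Note that $\mathbf H\mathbf v_i=\sigma_i\sqrt{\theta_i}\,\mathbf u_i$.

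Given a feasible $(\mathbf G,\lambda,\tau)$, put $z_i=\sqrt{\theta_i}\operatorname{Re}(\mathbf v_i^*\mathbf G\mathbf u_i)$. The variance is $\sum_j\theta_j\|\mathbf G\mathbf u_j\|^2\ge\sum_iz_i^2$. In (9), take $\mathbf x=\xi\mathbf v_i$ and $\mathbf e=\eta\sqrt{\theta_i}\,\mathbf u_i$, and keep only the real part of the $\mathbf v_i$ coordinate of the bias vector. This gives

$$\big((1-\sigma_iz_i)\xi-\rho z_i\eta\big)^2\le a_i\xi^2+b_i\eta^2\quad\text{for all real }\xi,\eta. \tag{13}$$

Conversely, suppose that real $z_i,\lambda,\tau$ satisfy (13) for all $i$. Then $\lambda\ge0$, and (13) extends to complex $\xi,\eta$, with squared moduli, by adding real and imaginary parts. The matrix $\mathbf G=\sum_iz_i\theta_i^{-1/2}\mathbf v_i\mathbf u_i^*$ is the one in (11), and its variance is $\sum_iz_i^2$. Writing $\mathbf x=\sum_i\xi_i\mathbf v_i$ and $\mathbf e=\sum_j\eta_j\sqrt{\theta_j}\,\mathbf u_j$ and summing (13) over $i$ gives (9), because the remaining terms $\lambda\theta_j|\eta_j|^2$, $j>m$, are nonnegative.

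It therefore suffices to minimize $\sum_iz_i^2+L^2\tau$ subject to (13). This problem is jointly convex in $(z_1,\dots,z_m,\lambda,\tau)$, so it remains convex after minimizing over the $z_i$.

To carry out that minimization, drop the index $i$. Condition (13) forces $a,b\ge0$. We claim that it then has a solution $z$ exactly when $\sigma^2b\ge\rho^2(1-a)$, and that the solution of least modulus is $f_+$. If $\rho=0$, the condition reads $|1-\sigma z|\le\sqrt a$, and the claim is immediate. Let $\rho>0$.

- If $a,b>0$, the Cauchy–Schwarz inequality and its equality case turn (13) into $(1-\sigma z)^2/a+\rho^2z^2/b\le1$, that is,
$$\psi(z):=(\rho^2a+\sigma^2b)z^2-2\sigma bz+b(1-a)\le0. \tag{14}$$
The discriminant is $4ab(\sigma^2b-\rho^2(1-a))$. When it is nonnegative, the smaller root is $f$ and the larger root is positive. The point between them nearest to zero is $f_+$.
- If $b=0$, then (13) means that $a\ge1$ and $z=0=f$.
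- If $a=0<b$, then (13) means that $\sigma^2b\ge\rho^2$ and $z=1/\sigma=f$.

This proves the claim and the theorem. $\square$

Theorem 3 of [2] has $f_i$ in place of $(f_i)_+$. Its objective also shows $L^2$ in place of $L^2\tau$, a misprint that does not occur in [2, Eq. (92)].

## V. Example

We show that the positive part in Theorem 3 cannot be omitted. Let $m=n=2$, $\mathbf H=\mathbf C_w=\mathbf I$, $\mathbf T=\operatorname{diag}(2,1)$, $L=1$, and $\rho=1/2$.

The choice $\mathbf x=(0,1)^*$, $\delta\mathbf H=\operatorname{diag}(0,-1/2)$ shows that every $\mathbf G$ satisfies

$$R(\mathbf G)\ge|1-G_{22}/2|^2+|G_{22}|^2\ge4/5.$$

The values $z_1=0$, $z_2=2/5$, $\lambda=4/25$, $\tau=16/25$ satisfy (13) and have objective value $4/5$. The unique minimax matrix is therefore $\operatorname{diag}(0,2/5)$.

Without the positive part, we would need a pair $(\lambda,\tau)$ satisfying (12) with $f_1=0$ and $f_2=2/5$. These values exclude $\lambda=0$ and $a_i=0$, so each $f_i$ is a root of the corresponding polynomial (14). From $f_1=0$ we get $a_1=1$, and hence $a_2=(1-\lambda)/2$. For the second coordinate, this gives

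$$\psi(2/5)=\frac{25\lambda^2-8\lambda+1}{50}>0\quad\text{for every real }\lambda,$$

a contradiction. The uncorrected formula thus misses the minimax estimator for every admissible $(\lambda,\tau)$.
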